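# A Short Convergence Proof for a Sanger's Type Canonical Variate System

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short proof is given of the main theorem of Hasan and Hasan on a Sanger's type system for canonical correlation analysis. The theorem is false as printed, so it is proved in the form addressed by its original proof outline. In that form the feedback matrix is upper triangular, the flow is taken in the metric of the two covariance matrices, and stability means attraction to the set of equilibria from the region where $x^TAy+y^TA^Tx$ is positive definite. Examples show that each of these corrections is necessary. The proof rests on one identity for a logarithmic Lyapunov function. It assumes no spectral gap, no normalization of the initial value, and no existence of limits. The stability of the equilibria in this region is also analyzed.

**Keywords:** canonical correlation analysis, Sanger's type systems, logarithmic Lyapunov function, invariant set, LaSalle invariance principle

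## 1 Introduction

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors by a few pairs of variates. Its data are a cross-covariance matrix $A\in\mathbb R^{n\times m}$ and symmetric positive definite matrices $B\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$, where $m\le n$. The canonical correlations $\sigma_1\ge\dots\ge\sigma_m\ge0$ are the singular values of $\mathcal C=B^{-1/2}AC^{-1/2}$.

Fix $p\le m$. We call $(x,y)\in\mathbb R^{n\times p}\times\mathbb R^{m\times p}$ a *canonical pair* if

$$Ay=Bx\Sigma,\qquad A^Tx=Cy\Sigma,\qquad x^TBx=y^TCy=I \tag{1}$$

for some positive definite diagonal matrix $\Sigma$. In that case $x^TAy=\Sigma$, and the diagonal entries of $\Sigma$ are $p$ of the canonical correlations. The set of canonical pairs is denoted by $E$.

Hasan and Hasan [1] proposed a differential equation for computing such pairs, with a triangular feedback term like those of Sanger [2] and of Oja and Karhunen [3]. Their main result is [1, Theorem 7]. Its proof outline treats the two constraints in (1) with a quartic Lyapunov function, and obtains diagonality from a chain of matrix equations and two auxiliary theorems. It does not show that solutions remain in the region where that function decreases, or that the limits exist.

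Complete analyses are available for related principal component flows. Yan, Helmke and Moore [4] treated Oja's subspace flow for a positive definite matrix through a Riccati equation. Tsuzuki and Ohki [5] extended this approach to general matrices, shifting the matrix, and thus changing the flow, to admit non-orthonormal initial values. The closest work is that of Liu and Liu [6], who proved convergence of the triangular flow of [3] for orthonormal initial values and a positive definite matrix with simple eigenvalues. They use a weighted Rayleigh quotient, and identify the limit by a Cholesky solution formula and a rank analysis. In CCA the relevant matrix is indefinite and the initial value need not be orthonormal, so these theorems do not cover the present problem.

In this paper, a single Lyapunov identity yields global existence, invariance of the region, both constraints, and diagonality. No solution formula and no result of [1] is used. Up to sign and scale, the Lyapunov function is the information criterion of Miao and Hua [7]. A related cost appears in [1, Section 4] for other systems, and Plumbley [8] used information measures as Lyapunov functions for principal subspace algorithms. Summing a cost over the leading groups of columns is the nesting device of Ryu et al. [9]. The minors in Section 4 are also a known tool; see [6] and [10]. The contribution here is the observation that the nested criterion is both a barrier and a strict Lyapunov function for the triangular system.

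All matrices are real, $\|\cdot\|$ is the Frobenius norm, and $S>0$ means that $S$ is symmetric positive definite. The upper triangular, lower triangular and diagonal parts of $M$ are $UT(M)$, $LT(M)$ and $dd(M)$, where the first two include the diagonal. A dot denotes differentiation along a solution.

## 2 Preliminary Results

### 2.1 Stability of Dynamical Systems

The main proof uses only the following standard result from stability theory.

**Theorem 1 (Invariance Principle).** *Let $g$ be a $C^1$ vector field on an open set $\Omega\subset\mathbb R^N$, and let $W\in C^1(\Omega)$ satisfy $\dot W\le0$ along $\dot z=g(z)$. Suppose that a solution stays in a compact subset of $\Omega$ for as long as it exists in forward time. Then it exists for all $t\ge0$ and tends to its set of limit points. This set is nonempty, compact, connected and invariant in both time directions, and $\dot W=0$ on it.*

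**Proof.** See LaSalle [11] and Teschl [12, Chapters 2 and 6].

### 2.2 A Symmetric Form of CCA

We use the classical block form of the singular value problem. Put

$$z=\frac1{\sqrt2}\begin{bmatrix}B^{1/2}x\\ C^{1/2}y\end{bmatrix},\qquad H=\begin{bmatrix}0&\mathcal C\\ \mathcal C^T&0\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix},$$

and identify $(x,y)$ with $z$. The symmetric matrix $H$ has the eigenvalues $\pm\sigma_1,\dots,\pm\sigma_m$ and $n-m$ further zeros, and $HJ=-JH$. With $M=x^TAy$ and $S=z^THz$, we have

$$2S=M+M^T,\qquad 2z^Tz=x^TBx+y^TCy,\qquad 2z^TJz=x^TBx-y^TCy. \tag{2}$$

The region considered in [1] is the open set

$$\Omega_1=\{(x,y):M+M^T>0\}=\{z:S>0\}.$$

On $\Omega_1$ both $M$ and $S$ are invertible, so $x$, $y$ and $z$ have full column rank.

## 3 The Sanger's Type CCA System

Consider the system

$$B\dot x=Ay-BxK,\qquad C\dot y=A^Tx-CyK,\qquad K=UT(M)+LT(M)^T-dd(M). \tag{3}$$

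Here $K$ is upper triangular and $K+K^T=M+M^T$. The theorem below is [1, Theorem 7] with three corrections. Each is indicated by the proofs in [1], and without any one of them the statement is false (see the Appendix).

1. The transpose on $LT(M)$ is missing from [1, (14)], but is used in [1, (15a)–(15b)].
2. The factors $B$ and $C$ on the left of (3) are missing from [1, (14)]. They express the metric $tr(x_1^TBx_2+y_1^TCy_2)$ in which the proof computes its derivative. Their inverses are written out in [1, (6) and (9)].
3. Solutions start in $\Omega_1$, and global asymptotic stability is understood as in the invariance principle, that is, as attraction to a set.

**Theorem 2.** *Let $A$ be arbitrary, $B>0$, $C>0$, and $p\le m\le n$. The equilibria of (3) in $\Omega_1$ are exactly the canonical pairs. Every solution of (3) starting in $\Omega_1$ exists for all $t\ge0$, stays in a compact subset of $\Omega_1$, and tends to $E$. Moreover,*

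$$\lim_{t\to\infty}x^TAy=\Sigma,\qquad \lim_{t\to\infty}x^TBx=I,\qquad \lim_{t\to\infty}y^TCy=I, \tag{4}$$

*where $\Sigma$ is diagonal and its diagonal entries are $p$ of the positive canonical correlations. The limits (4) also hold for any solution, wherever it starts, such that $x^TAy\to\bar A$ with $\bar A+\bar A^T>0$.*

**Proof.** In the variable $z$, the system is

$$\dot z=Hz-zK,\qquad K\text{ upper triangular},\qquad K+K^T=2S. \tag{5}$$

*Step 1: the identity.* On $\Omega_1$ define

$$V(z)=\|z\|^2-\log\det(z^THz),\qquad r=Hz-zS.$$

Then $\nabla V=2z-2HzS^{-1}=-2rS^{-1}$ and $\dot z=r+z(S-K)$. The matrix $S-K$ is skew-symmetric, while $(\nabla V)^Tz=2(z^Tz-I)$ is symmetric. Their product has trace zero, so

$$\dot V=tr\big((\nabla V)^Tr\big)=-2\,\|(Hz-zS)S^{-1/2}\|^2\le0. \tag{6}$$

*Step 2: compactness.* The set $\{z\in\Omega_1:V\le c\}$ is bounded, because $V\ge\|z\|^2-p\log(\sigma_1\|z\|^2)$. It is closed, because it consists of all $z$ for which $S$ is positive semidefinite and $\det S\ge e^{\|z\|^2-c}$. By (6), a solution starting in $\Omega_1$ cannot leave the compact set obtained with $c=V(z(0))$.

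*Step 3: the leading columns.* Let $z_k$ consist of the first $k$ columns of $z$, and let $S_k$ and $K_k$ be the leading $k\times k$ blocks of $S$ and $K$. Since $K$ is upper triangular, $\dot z_k=Hz_k-z_kK_k$. This is (5) with $k$ in place of $p$, and $S_k>0$. Hence (6) applies to every term of

$$W(z)=V(z_1)+\dots+V(z_p).$$

Thus $\dot W\le0$, with equality exactly when

$$Hz_k=z_kS_k\qquad(k=1,\dots,p). \tag{7}$$

By Theorem 1, the solution exists for all $t\ge0$ and its limit points satisfy (7).

*Step 4: the limit points.* Let $z\in\Omega_1$ satisfy (7). Then the $k$th column of $Hz=zS$ is a combination of the first $k$ columns of $z$. As $z$ has full rank, $S$ is upper triangular. Being symmetric, it is a diagonal matrix $\Sigma>0$. Now $\Sigma=z^THz=z^Tz\Sigma$ gives $z^Tz=I$.

The columns of $z$ are eigenvectors of $H$ with positive eigenvalues. Since $HJ=-JH$, the columns of $Jz$ are eigenvectors with negative eigenvalues, and therefore $z^TJz=0$. By (2), $x^TBx=y^TCy=I$. Together with $Hz=z\Sigma$, this is (1).

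Consequently the solution tends to $E$. The function $x^TAy$ takes finitely many values on $E$, so it is constant on the connected limit set. This proves (4).

An equilibrium in $\Omega_1$ has $\dot W=0$, and so lies in $E$. Conversely, a canonical pair has $K=M=\Sigma$, and so is an equilibrium in $\Omega_1$. Finally, a solution with $\bar A+\bar A^T>0$ enters $\Omega_1$ in finite time, which gives the last assertion. ∎

**Remark 1:** The same function applies to the subspace system of [1, Theorem 5], taken in the same metric:

$$B\dot x=Ay-BxM^T,\qquad C\dot y=A^Tx-CyM.$$

With $N=\frac12(M-M^T)=-z^THJz$, this reads $\dot z=r+JzN$. Since $(\nabla V)^TJz=2z^TJz+2S^{-1}N$,

$$\dot V=-2\|rS^{-1/2}\|^2-2\|NS^{-1/2}\|^2.$$

By Step 2 and Theorem 1, the limit points of a solution starting in $\Omega_1$ satisfy $N=0$ and $Hz=zS$ with $S>0$. Hence $z^Tz=I$. The range of $z$ is spanned by eigenvectors of $H$ with positive eigenvalues, so $z^TJz=0$. Thus $x^TBx\to I$, $y^TCy\to I$ and $M-M^T\to0$.

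**Remark 2:** If the metric factors are omitted, (3) becomes

$$\dot x=Ay-BxK,\qquad \dot y=A^Tx-CyK. \tag{8}$$

Theorem 2 fails for (8) by Example 3, but the conditional assertion of [1, Theorem 7] remains true. Namely, suppose that $x^TAy$, $x^TBx$ and $y^TCy$ converge along a solution of (8), and that the first limit satisfies $\bar A+\bar A^T>0$. Then (4) holds.

Indeed, the solution is bounded, its limit set is compact and invariant and lies in $\Omega_1$, and $K$ is constant on that set. There (8) is a linear system with constant coefficients. When the unknowns are grouped by columns, its matrix is block triangular with symmetric diagonal blocks, so its spectrum is real. A solution of such a system that is bounded on $\mathbb R$ is constant. Every limit point is therefore an equilibrium of (8), hence of (3), and belongs to $E$ by Theorem 2.

## 4 Convergence Properties of (3)

The proof of Theorem 2 is complete. This section adds convergence to a single point, and gives a correct replacement for the assertion in [1] that each full rank equilibrium is stable. Let $E_*\subset E$ be the set of canonical pairs with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$, and put $\sigma_{m+1}=0$.

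**Theorem 3.** *In the setting of Theorem 2, assume $\sigma_p>0$, so that $\Omega_1$ is nonempty. Then:*

1. *Every solution of (3) starting in $\Omega_1$ converges to a point of $E$. For all initial values in $\Omega_1$ outside the zero set of a nonzero polynomial, this point is in $E_*$.*
2. *The set $E_*$ is asymptotically stable, and every point of $E\setminus E_*$ is unstable.*
3. *If $\sigma_1>\dots>\sigma_p>\sigma_{p+1}$, then $E_*$ consists of $2^p$ points, each asymptotically stable.*

**Proof.** Choose orthonormal coordinates in which $H=\mathrm{diag}(\lambda_1,\dots,\lambda_{n+m})$, with the entries in decreasing order. For a set $\alpha$ of $k$ row indices, let $d_\alpha$ be the corresponding $k\times k$ minor of $z_k$, and let $\lambda_\alpha=\sum_{i\in\alpha}\lambda_i$. Jacobi's formula for the derivative of a determinant gives

$$\dot d_\alpha=(\lambda_\alpha-tr\,K_k)\,d_\alpha. \tag{9}$$

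Hence $d_\alpha(t)=c_k(t)e^{\lambda_\alpha t}d_\alpha(0)$, where $c_k(t)>0$ does not depend on $\alpha$. The direction of the vector $(d_\alpha)_\alpha$ therefore converges. By the Cauchy–Binet formula its squared length is $\det(z_k^Tz_k)$, which tends to $1$. So the vector itself converges.

It follows that, for every $k$, the first $k$ columns of any two limit points span the same oriented subspace. Since their columns are orthonormal, the two limit points coincide.

Suppose next that $\prod_{k=1}^p d_{\{1,\dots,k\}}(0)\ne0$. For each $k$, the minor $d_{\{1,\dots,k\}}$ has the largest exponent $\lambda_\alpha$, so its limit is nonzero. Evaluating (9) at the limiting equilibrium gives $tr\,\Sigma_k=\sigma_1+\dots+\sigma_k$, where $\Sigma_k$ is the leading $k\times k$ block of $\Sigma$. Thus the limit is in $E_*$, which proves part 1. These initial values are dense in $\Omega_1$ and $E_*$ is closed, so every point of $E\setminus E_*$ is unstable.

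On $E$ we have

$$V(z_k)=k-\log\det\Sigma_k\ge k-\log(\sigma_1\cdots\sigma_k),$$

with equality for all $k$ exactly on $E_*$. Let $w_*$ be the value of $W$ on $E_*$. Since $W$ is nonincreasing along solutions and these tend to $E$, we have $W\ge w_*$ on $\Omega_1$. A point with $W=w_*$ has $\dot W=0$, so it lies in $E$ and hence in $E_*$.

By Step 2, each $V(z_k)$ is bounded below and $V(z_p)$ has compact sublevel sets. The sets $\{W\le w_*+\varepsilon\}$ are therefore compact, forward invariant neighborhoods of $E_*$ that shrink to $E_*$ as $\varepsilon\downarrow0$. For small $\varepsilon$ they meet $E$ only in $E_*$, because $W$ takes finitely many values on $E$. This proves part 2.

Under the hypothesis of part 3, each column of $z\in E_*$ is determined up to sign. The resulting $2^p$ points are isolated, so part 3 follows from part 2. ∎

## 5 Conclusion

The corrected main theorem of [1] follows from the identity (6), applied to the first $k$ columns for every $k$. The logarithm keeps solutions inside $\Omega_1$, and the vanishing of the derivatives forces the limit points to be canonical pairs. The result covers every initial value in $\Omega_1$ and allows repeated canonical correlations. For the system (8) with general $B$ and $C$, only the conditional statement of Remark 2 is claimed.

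## 6 Appendix

The following examples show that the three corrections in Section 3 are necessary. In each of them $n=m=2$, and $e_1,e_2$ are the coordinate vectors.

**Example 1 (the transpose).** Without the transpose, $K=UT(M)+LT(M)-dd(M)=M$. Take $p=2$, $B=C=I$ and $A=\mathrm{diag}(\frac12,\frac14)$, and let $Q$ be the rotation through $\pi/4$. Then $x=y=Q$ is an equilibrium in $\Omega_1$, but $x^TAy=Q^TAQ$ is not diagonal.

**Example 2 (the region and the meaning of stability).** Keep these matrices and take $p=1$, so that (3) coincides with [1, (14)] as printed. The pair $x=-y=ae_1$ is a solution whenever $\dot a=\frac12(a^3-a)$. If $0<a(0)<1$, it has full rank for all $t$ and tends to zero. Thus full rank alone does not imply (4).

Also, $\pm(e_1,e_1)$ and $\pm(e_2,e_2)$ are four equilibria in $\Omega_1$, so none of them attracts all of $\Omega_1$. The last two are unstable by Theorem 3.

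**Example 3 (the metric).** Consider (8) with $p=2$ and

$$A=\frac14\begin{bmatrix}2&2\\2&3\end{bmatrix},\qquad B=C=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$

Since $Ae_1=\frac12Be_1$ and $e_1^TBe_1=1$, the pair $x=y=[\,e_1\ \ w\,]$ is a solution whenever

$$\dot w=Fw-(w^TAw)Bw,\qquad F=A-2Be_1e_1^TA=-\frac14\begin{bmatrix}2&2\\2&1\end{bmatrix}.$$

As $\det F<0$, the origin of this planar system is a saddle. By the stable manifold theorem [12, Chapter 9], some nonzero solution $w(t)$ tends to zero tangentially to the eigenvector of $F$ with negative eigenvalue.

The vector $e_1$ is not an eigenvector of $F$, so $x(t)$ is invertible for all large $t$. Since $A>0$, a shift of time gives a solution of (8) that lies in $\Omega_1$ for every $t\ge0$. Nevertheless, $x^TBx\to\mathrm{diag}(1,0)\ne I$.
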